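# Limits of Stepsize Design for Distributed Subgradient Methods over Random Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study $n$ agents that minimize a weighted sum of $L$-Lipschitz convex functions by taking subgradient steps and averaging over a random network. The weight matrices are stochastic and i.i.d. over time, with diagonal entries at least $\gamma$ and an irreducible mean. Links may be arbitrarily correlated. For every such network and every sufficiently large number of rounds $T$, we construct one high-dimensional problem on which every stepsize rule common to the agents leaves an error of order at least $LR\sqrt{\gamma\tau/T}$. Here $R$ bounds the initial distance to a solution, and $\tau$ is an explicit function of the mean matrix. The rule may know the functions and the entire past, use stepsizes up to $T^{1/4}R/L$, and take up to $e^{\sqrt T}$ steps per round. The output may combine the observed subgradients linearly in any way. If no agent carries more than half of the weight, a constant stepsize attains the bound up to a factor depending only on $\gamma$. For doubly stochastic matrices, the lower bound divided by $n$ holds even when each agent chooses its own stepsizes.**

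## I. Introduction

The distributed subgradient method of Nedić and Ozdaglar [10] asks little of an agent. The agent stores one estimate, averages it with those of its neighbors, and moves along its own subgradient. Lobel and Ozdaglar [8] showed that the method tolerates random, correlated link failures. Their result needs doubly stochastic weights and a connected mean graph, and their rate estimates are exponential in the number of agents.

Their analysis also exhibits a trade-off: short steps make slow progress, while long steps drive the agents apart. Many devices might soften it, including diminishing stepsizes, restarts, line search, Polyak steps, several local steps per round, and better averaging of the output. This paper asks for the best rate that all of these can achieve on a given random network.

We answer the question for a large number of rounds $T$ and unrestricted dimension. Let $P$ be the mean weight matrix, with stationary distribution $\pi$. The objective is $\sum_i\pi_if_i$, which is the usual average when $P$ is doubly stochastic. Define

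$$G=\sum_{k\ge0}(P^k-\mathbf 1\pi'),\qquad \tau=\max_{\varphi,\chi\in[-1,1]^n}\sum_{i,j}\pi_i\varphi_iG_{ij}\chi_j. \tag{1}$$

We allow any stepsize rule that does not see future link failures, with stepsizes in $[0,T^{1/4}R/L]$ and at most $e^{\sqrt T}$ steps per round. The output may be the initial point plus any linear combination of the observed subgradients. Within this class we prove the following.

- If the agents use a common stepsize at each step, the error is of order at least $LR\sqrt{\gamma\tau/T}$, where $\gamma$ is a lower bound on the self-weights. A single instance defeats all rules, including rules designed for that instance.
- If $\max_i\pi_i\le1/2$, the constant stepsize method of [8] matches this bound up to a factor depending only on $\gamma$. Up to that factor, adaptivity, local steps and correlations between links do not change the optimal rate. Neither bound needs double stochasticity.
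- For doubly stochastic weights, agent-specific stepsizes still leave an error of order at least $LR\sqrt{\gamma\tau/T}/n$.

The hard instance combines two effects. Some agents can satisfy their own objectives by moving an auxiliary coordinate, and they then stop contributing progress until averaging undoes the move. Long steps could overcome this, but every subgradient also has a component in an unused direction, so a long step loses more than it gains. One potential function accounts for both effects.

Our work is related to several lower bounds for distributed methods. Duchi *et al.* [3] bounded the error of dual averaging over i.i.d. doubly stochastic networks by order $LR\log(Tn)/\sqrt{T(1-\lambda_2(E[A'A]))}$. On static graphs, they showed that reaching a fixed accuracy takes a number of iterations proportional to the inverse spectral gap. The closest result is due to Olshevsky [12]. He proved that the network is asymptotically irrelevant for stepsizes $k^{-\beta}$ with $1/2<\beta<1$, which give slower rates, and that this can fail for $\beta=1/2$. For smooth problems, Jakovetić *et al.* [5] treated power-law stepsizes, and Woodworth *et al.* [15] and Glasgow *et al.* [4] treated local steps with a fixed stepsize. Each of these results concerns a prescribed family of stepsizes or a fixed accuracy.

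Lower bounds for general distributed algorithms (Arjevani and Shamir [1], Scaman *et al.* [13], Kovalev *et al.* [6]) cover all stepsizes. However, they demand only order $1/\epsilon$ communication rounds for accuracy $\epsilon$, and primal-dual methods attain them. Our bound demands order $1/\epsilon^2$ rounds, with the correct network factor for common stepsizes.

Section II describes the model, and Section III establishes two properties of the network. Section IV constructs the instance, and Section V analyzes the iterates on it. Section VI proves the main theorems, and Section VII lists open questions.

**Basic Notation and Notions:**

We write $x'$ for the transpose, $\|x\|$ for the Euclidean norm, $x^j$ for a coordinate and $e_j$ for a unit vector. Inequalities between vectors or matrices hold entrywise. For a scalar $c$, let $c^+=\max\{c,0\}$ and $c^-=\max\{-c,0\}$. For $g\in\mathbb R^n$, let $\|g\|_\pi=\sum_i\pi_i|g_i|$.

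Matrices act on families $x=(x_1,\dots,x_n)$ of vectors by $[Ax]_i=\sum_jA_{ij}x_j$. We set $\operatorname{diam}x=\max_{i,j}\|x_i-x_j\|$. For a stochastic matrix $A$, let $\delta(A)=\frac12\max_{i,j}\sum_l|A_{il}-A_{jl}|$. We use the standard inequalities $\delta(AB)\le\delta(A)\delta(B)$ and $\operatorname{diam}(Ax)\le\delta(A)\operatorname{diam}x$.

Constants in $O(\cdot)$, rates in $o(1)$, and the threshold implied by "large $T$" depend only on $P$ and $\gamma$.

## II. The Model

### A. Model of Communication

There are $n\ge2$ agents, who communicate in round $k$ through a random matrix $A(k)$.

**Assumption 1:** (Weights) *The matrices $A(k)$ are stochastic, independent and identically distributed. For some $\gamma>0$, all diagonal entries are at least $\gamma$ with probability 1.*

**Assumption 2:** (Connectivity) *The matrix $P=E[A(k)]$ is irreducible.*

These are the first two assumptions of [8]. They imply that $\pi>0$, that the series in (1) converges, and that

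$$G(I-P)=(I-P)G=I-\mathbf 1\pi',\qquad G\mathbf 1=0.$$

In particular, $\tau>0$.

### B. Model of Computation

The agents minimize $f=\sum_i\pi_if_i$, whose optimal value is $f^*$. An *instance* consists of:

- a dimension $m$ and convex $L$-Lipschitz functions $f_i:\mathbb R^m\to\mathbb R$;
- a common initial point $x(0)$ within distance $R$ of a minimizer of $f$;
- for each agent, an *oracle*, which is a fixed Borel map assigning to each $x$ a subgradient of $f_i$ at $x$.

A method runs for $T$ rounds of $K$ steps each. The steps are numbered $t=0,\dots,N-1$, where $N=KT$. Let $M(t)=A(k)$ if $t$ is the last step of round $k$, and let $M(t)=I$ otherwise. The estimates evolve as

$$x_i(t+1)=\sum_jM_{ij}(t)x_j(t)-\alpha_i(t)d_i(t), \tag{2}$$

where $d_i(t)$ is the oracle's answer at $x_i(t)$. The method of [8] has $K=1$. The *output* is any random point

$$\hat x\in x(0)+\operatorname{span}\{d_i(t): 1\le i\le n,\ 0\le t<N\}.$$

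This includes all iterates and all their weighted averages.

Let $\mathcal F_t$ be the $\sigma$-algebra generated by $M(0),\dots,M(t-1)$ and a random seed independent of the network.

**Assumption 3:** (Stepsizes) *We have $K\le e^{\sqrt T}$. Each $\alpha_i(t)$ is $\mathcal F_t$-measurable and lies in $[0,T^{1/4}R/L]$.*

The rule may depend on the instance in any way. It can therefore use $f^*$, line searches, and the current estimates and subgradients of all agents. We call the stepsizes *common* if $\alpha_i(t)$ does not depend on $i$. For stepsizes that are not common, we add one assumption.

**Assumption 4:** (Doubly Stochastic Weights) *Each $A(k)$ is doubly stochastic with probability 1.*

## III. Network Communication Preliminaries

The first lemma is needed only to control lower-order terms.

**Lemma 1:** (Geometric Decay) *Let Assumptions 1 and 2 hold. There are constants $C$ and $\rho<1$, depending only on $P$ and $\gamma$, such that $E[\delta(A(k-1)\cdots A(0))]\le C\rho^k$ for all $k\ge0$.*

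*Proof:* Let $\gamma_0$ be the smaller of $\gamma$ and half the least positive entry of $P$, and put $\gamma_1=\gamma_0^{2(n-1)}$. Lemmas 2 and 3 of [8] do not use double stochasticity. They state that, with probability at least $\gamma_1$, all entries of a product of $2(n-1)$ consecutive matrices are at least $\gamma_1$. Such a product therefore has $E[\delta]\le1-\gamma_1^2$. The claim follows from independence and submultiplicativity. ∎

Let $P^*_{ji}=\pi_iP_{ij}/\pi_j$ be the time reversal of $P$. The next lemma extracts from $\tau$ a family of sets that exchange little weight with a large set $B$. Its proof adapts Maz'ya's dyadic truncation argument for capacitary inequalities [9], and does not need reversibility.

**Lemma 2:** *Let Assumptions 1 and 2 hold. There exist a number $U\ge\tau/4$, a partition of the agents into a set $B$ with $\pi(B)\ge1/2$ and nonempty sets $S_r$ indexed by finitely many integers $r$, and vectors $h_r\in[0,1]^n$ with the following properties. Each $h_r$ equals $1$ on $S_r$ and $0$ on $B$, and*

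$$\sum_r2^r\pi(S_r)\ge\frac U2,\qquad \sum_r4^rc_r\le32U,\qquad\text{where } c_r=\|(P^*h_r-h_r)^+\|_\pi .$$

*Proof:* Let $\varphi$ attain the maximum in (1), and set $g_j=\sum_i\pi_i\varphi_iG_{ij}/\pi_j$. Then $\|g\|_\pi=\tau$ and $\pi'g=0$. Moreover, $(I-P^*)g=\varphi-(\pi'\varphi)\mathbf 1$ has entries in $[-2,2]$.

Let $\mu$ be a median of $g$ under $\pi$. Since $\pi'g=0$, we have $|\mu|\le\|g-\mu\mathbf 1\|_\pi$, and hence $\|g-\mu\mathbf 1\|_\pi\ge\tau/2$. Change the signs of $g$ and $\mu$ if necessary, so that $u=(g-\mu\mathbf 1)^+$ satisfies $U:=\pi'u\ge\tau/4$. Define

$$B=\{i:u_i=0\},\qquad S_r=\{i:2^r<u_i\le2^{r+1}\},$$

keeping only the nonempty $S_r$. Then $\pi(B)\ge1/2$ and the first inequality holds.

For $l>0$, let $u^{(l)}=(u-l\mathbf 1)^+$. This vector is nonnegative, dominates $g-(\mu+l)\mathbf 1$, and equals it wherever $u_i>l$. Hence $[(I-P^*)u^{(l)}]_i$ is at most $2$ if $u_i>l$, and at most $0$ otherwise. These entries have $\pi$-mean zero, so

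$$\|(I-P^*)u^{(l)}\|_\pi\le4\pi(u>l).$$

The vector $h_r=2^{1-r}\big(u^{(2^{r-1})}-u^{(2^r)}\big)$ takes the required values, and

$$c_r=\tfrac12\|(I-P^*)h_r\|_\pi\le8\cdot2^{-r}\pi(u>2^{r-1}).$$

Consequently, $\sum_r4^rc_r\le8\sum_i\pi_i\sum_{r:\,2^r<2u_i}2^r\le32U$. ∎

## IV. A Hard Instance

In this section and the next, Assumptions 1–3 hold and $T$ is large. We treat two cases together:

- **Case (a):** the stepsizes are common, and we set $\kappa=1$.
- **Case (b):** Assumption 4 holds, and we set $\kappa=n$.

Rescaling the variable and the functions leaves $\alpha L/R$ unchanged. We may therefore take $L=R=2$, so that all stepsizes are at most $\bar\alpha=T^{1/4}$. With the objects of Lemma 2, define

$$\sigma=\sqrt{\frac{\gamma}{2\kappa}},\qquad \theta_r=\frac{2^r}{31\sqrt{\kappa UT}},\qquad \omega_r=\frac{\pi(S_r)}{\pi(B)}.$$

Then $\theta_r=O(T^{-1/2})$, $\sum_r\omega_r\le1$, and

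$$3\kappa T\sum_r\theta_r^2c_r\le\frac{96}{961}<\frac1{10}. \tag{3}$$

The variable is $x=(v,a,b)$, where $v=(v^0,\dots,v^N)$, the block $a$ has one coordinate $a^r$ for each set $S_r$, and $b$ is a scalar. The dimension is at most $KT+n+1$. Write $v^{\le j}=(v^0,\dots,v^j)$ and $v^{N+1}=0$. The local functions are

$$f_i(x)=\max_{0\le j\le N}\Big\{\sigma\big(\theta_r\max\{\|v^{\le j}\|,b\}-a^r\big)^+-v^{j+1}\Big\}\qquad\text{for }i\in S_r,$$

$$f_i(x)=\max_{0\le j\le N}\{-v^{j+1}\}+\sigma\sum_r\omega_r\big(a^r-\theta_r/4\big)^+\qquad\text{for }i\in B.$$

The initial point is $x(0)=(e_0,0,1/2)$. The device of exposing one new coordinate per query goes back to Nemirovski and Yudin [11].

**Lemma 3:** *The functions $f_i$ are convex and $2$-Lipschitz. The origin minimizes $f$, with $f^*=0$, and $\|x(0)\|\le2$. Every point with $b=1/2$ satisfies*

$$f(x)\ge\frac1{750\kappa}\sqrt{\frac{\gamma\tau}{T}}.$$

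*Proof:* Convexity is clear. Since $\theta_r\le1$, the Lipschitz constants are at most $1+\sqrt2\sigma\le2$. The term $j=N$ shows that $f_i\ge0$, and $f_i(0)=0$. When $b=1/2$, the same term gives

$$f(x)\ge\sigma\sum_r\pi(S_r)\Big[\big(\tfrac{\theta_r}2-a^r\big)^++\big(a^r-\tfrac{\theta_r}4\big)^+\Big]\ge\frac\sigma4\sum_r\pi(S_r)\theta_r\ge\frac1{248\kappa}\sqrt{\frac{\gamma U}{2T}}.$$

Finally, use $U\ge\tau/4$. ∎

It remains to choose the oracles. Call a point *regular* if $v\ge0$, $v^N=0$, $\|v\|\ge1/2$ and $b=1/2$. At a regular point, let $\nu(v)$ be the index of the last nonzero coordinate of $v$. Both maxima over $j$ are attained at $j=\nu(v)$. An agent $i\in S_r$ is *active* at a regular point if $a^r<\theta_r\|v\|$.

At a regular point, the oracle returns the subgradient of the term $j=\nu(v)$ listed below. Elsewhere it returns the subgradient of least norm.

| Agent | $v$-component | $a$-component | $b$-component |
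|---|---|---|---|
| $i\in S_r$, active | $\sigma\theta_rv/\Vert v\Vert-e_{\nu(v)+1}$ | $-\sigma e_r$ | $0$ |
| $i\in S_r$, not active | $-e_{\nu(v)+1}$ | $0$ | $0$ |
| $i\in B$ | $-e_{\nu(v)+1}$ | $\sigma\sum_{r:\,a^r>\theta_r/4}\omega_re_r$ | $0$ |

If all estimates at step $t$ are regular, then $b_i(t+1)=1/2$, and (2) takes the form

$$v_i(t+1)=[M(t)v(t)]_i-q_i(t)\frac{v_i(t)}{\|v_i(t)\|}+\alpha_i(t)e_{\nu(v_i(t))+1}, \tag{4}$$

$$a_i(t+1)=[M(t)a(t)]_i+\Delta_i(t). \tag{5}$$

Here $q_i(t)=\sigma\theta_r\alpha_i(t)$ for an active agent in $S_r$, and $q_i(t)=0$ for all other agents. The vector $\Delta_i(t)$ is $-\alpha_i(t)$ times the $a$-component in the table.

## V. Analysis of the Subgradient Method

We show that, with high probability, all estimates at which the oracles are queried are regular. The only term in (4) that removes mass from $v$ is $q_i(t)$. We charge it to the potential

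$$\Psi_i(a)=\sum_r\theta_r\Big[(a^r)^-+h_r(i)\big(3\kappa\theta_r-(a^r)^+\big)^+\Big].$$

Each bracket has successive slopes $-1$, $-h_r(i)$ and $0$. Hence $\Psi_i$ is convex and nonnegative. Define also

$$Y_i(t)=\sum_jM_{ij}(t)\big[\Psi_i(a_j(t))-\Psi_j(a_j(t))\big].$$

**Lemma 4:** *If all estimates at step $t$ are regular and $\|v_i(t)\|\le2\kappa$, then*

$$\Psi_i(a_i(t+1))+q_i(t)\le\sum_jM_{ij}(t)\Psi_j(a_j(t))+Y_i(t)+\frac{\alpha_i(t)^2}{2\kappa}.$$

*Proof:* We omit the argument $t$. Since $M_{ii}\ge\gamma$, Eq. (5) expresses $a_i(t+1)$ as a convex combination of the points $a_j$ and the point $a_i+\Delta_i/\gamma$, the latter with weight $\gamma$. Thus

$$\Psi_i(a_i(t+1))\le\sum_jM_{ij}\Psi_i(a_j)+D,\qquad D=\gamma\big[\Psi_i(a_i+\Delta_i/\gamma)-\Psi_i(a_i)\big].$$

Because $\sigma^2/\gamma=1/(2\kappa)$, it suffices to prove $D\le-q_i+\sigma^2\alpha_i^2/\gamma$. This is immediate for an agent in $S_r$ that is not active.

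For an active agent in $S_r$, the $r$-th bracket equals $(3\kappa\theta_r-a^r)^+$, and $a_i^r<2\kappa\theta_r$. Raising $a_i^r$ by $\zeta=\sigma\alpha_i/\gamma$ lowers the bracket by at least $\min\{\zeta,\theta_r\}\ge\zeta-\zeta^2/\theta_r$. Multiplying by $\gamma\theta_r$ gives the claim.

For an agent in $B$, the $r$-th bracket equals $(a^r)^-$. The coordinate is lowered by $\zeta=\sigma\alpha_i\omega_r/\gamma$, and only if it exceeds $\theta_r/4$. The bracket therefore grows by at most $(\zeta-\theta_r/4)^+\le\zeta^2/\theta_r$. Multiply by $\gamma\theta_r$, sum over $r$, and use $\sum_r\omega_r^2\le1$. ∎

Without double stochasticity, averaging need not preserve any fixed weighted mean. We use instead an absolute probability sequence (see Touri and Nedić [14]):

$$p(N)=\pi,\qquad p(t)'=p(t+1)'M(t).$$

These vectors depend on future matrices, and we use them only in pathwise relations. In Case (b), $p(t)=\mathbf 1/n$ for all $t$. Let $\ell=\lceil T^{1/8}\rceil$.

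**Lemma 5:** *With probability $1-o(1)$, uniformly over $K$ and the stepsize rule, both of the following hold:*

(i) *Every product $\Phi=A(k+\ell-1)\cdots A(k)$ with $k+\ell\le T$ satisfies $\delta(\Phi)\le1/T$.*

(ii) *For all $0\le t_0\le t\le N$, we have $\sum_{s=t_0}^{t-1}p(s+1)'Y(s)\le1/8$.*

*Proof:* By Lemma 1 and Markov's inequality, (i) fails with probability at most $CT^2\rho^\ell=o(1)$.

For (ii), note that the terms $(a^r)^-$ cancel in $Y$, leaving

$$Y_i(t)=\sum_jM_{ij}(t)\sum_r\theta_r\big(h_r(i)-h_r(j)\big)\big(3\kappa\theta_r-(a_j^r(t))^+\big)^+.$$

Whatever the estimates are, $|Y_i(t)|\le\bar Y:=3\kappa\sum_r\theta_r^2=O(1/T)$. Also, $Y(t)=0$ except at the $T$ communication steps. At such a step, $M(t)$ is independent of $\mathcal F_t$, and

$$\sum_i\pi_iP_{ij}\big(h_r(i)-h_r(j)\big)=\pi_j[P^*h_r-h_r]_j.$$

Together with (3), this gives

$$E[\pi'Y(t)\mid\mathcal F_t]\le3\kappa\sum_r\theta_r^2c_r\le\frac1{10T}. \tag{6}$$

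Define $z(0)=0$ and $z(t+1)=M(t)z(t)+Y(t)$. The sum in (ii) telescopes to $p(t)'z(t)-p(t_0)'z(t_0)$. Under (i), a block of $\ell$ rounds multiplies $\operatorname{diam}z$ by at most $1/T$ and adds at most $2\ell\bar Y$. Hence $\operatorname{diam}z(t)\le4\ell\bar Y$ for all $t$, and the sum in (ii) is at most

$$\pi'z(t)-\pi'z(t_0)+8\ell\bar Y.$$

At a communication step, the increment of $\pi'z$ is $\pi'(M(t)-I)z(t)+\pi'Y(t)$. By (6) and $\pi'P=\pi'$, its conditional mean is at most $1/(10T)$. Center this increment, and multiply it by the indicator of the $\mathcal F_t$-measurable event $\{\operatorname{diam}z(t)\le4\ell\bar Y\}$.

This produces $T$ martingale differences, each bounded by $2(4\ell+1)\bar Y$. Their total variance is $O(\ell^2/T)=o(1)$. By Kolmogorov's maximal inequality, with probability $1-o(1)$ all their partial sums have absolute value at most $1/100$. On this event and (i), the sum in (ii) is at most $1/10+2/100+8\ell\bar Y\le1/8$. ∎

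The next lemma shows that, over a few rounds, the terms $q_i$ have little relative effect even when there are many local steps. Define

$$\lambda(s)=\max_i\frac{q_i(s)}{\gamma\|v_i(s)\|}.$$

**Lemma 6:** *There is a deterministic $\varepsilon=O(T^{-1/8})$ with the following property. Suppose that all estimates before step $t$ are regular. Then $a_i^r(s)\ge-\bar\alpha/\gamma$ for all $i$, $r$ and $s\le t$. Moreover, the sum of $\lambda(s)$ over the steps $s<t$ in any $\ell+1$ rounds is at most $\varepsilon$.*

*Proof:* We have $\Delta_i^r\ge-\bar\alpha$, and $\Delta_i^r<0$ only when $a_i^r>0$. In that situation, (5) and induction bound the new value below by $-(1-\gamma)\bar\alpha/\gamma-\bar\alpha=-\bar\alpha/\gamma$. Otherwise the new value is at least a convex combination of old values. This proves the first claim.

Fix a round and an agent $i\in S_r$. Until the averaging at the end of the round, $a_i^r$ changes only at active steps. Each such step raises it by $\zeta=\sigma\alpha_i\le\bar\alpha$ and has $q_i=\theta_r\zeta$. We divide the active steps of the round into two groups.

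The steps that start with $a_i^r\le\bar\alpha$ have $\sum\zeta\le\bar\alpha/\gamma+2\bar\alpha\le3\bar\alpha/\gamma$. Since $\|v_i\|\ge1/2$, they contribute at most $6\theta_r\bar\alpha/\gamma$ to $\sum q_i/\|v_i\|$.

At an active step that starts with $a_i^r>\bar\alpha$, we have $\|v_i\|>a_i^r/\theta_r$ and $\zeta\le a_i^r$. Therefore

$$\frac{q_i}{\|v_i\|}\le\theta_r^2\frac{\zeta}{a_i^r}\le2\theta_r^2\log\frac{a_i^r+\zeta}{a_i^r}.$$

These bounds telescope to at most $2\theta_r^2\log(1+K)$.

Both contributions are $O(T^{-1/4})$. Summing over the agents and over $\ell+1$ rounds completes the proof. ∎

We now combine the three lemmas. Let $y(t)=\sum_ip_i(t)v_i(t)$.

**Proposition 1:** *On the event of Lemma 5, all estimates $x_i(t)$ with $t<N$ are regular.*

*Proof:* We prove by induction on $t<N$ that the estimates are regular, that $\nu(v_i(t))\le t$, and that

$$\|y(t)\|\ge3/4,\qquad \|v_i(t)\|\le2\kappa\|y(t)\|\quad\text{for all }i. \tag{7}$$

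In Case (a), we also prove that the vectors $v_i(t)$ have the same support. All of this holds at $t=0$. Suppose it holds before step $t\ge1$. Then (4) applies at all earlier steps, so $b_i(t)=1/2$ and $v_i(t)$ vanishes beyond coordinate $t$.

*Step 1: Regularity.* Let $k=\lfloor t/K\rfloor$, $t_1=K(k-\ell)^+$ and $\Phi=M(t-1)\cdots M(t_1)$. The steps from $t_1$ to $t-1$ lie in at most $\ell+1$ rounds.

If $k<\ell$, the vectors $v_j(t_1)$ coincide. Otherwise $\delta(\Phi)\le1/T$. Since $y(t_1)=\sum_jp_j(t)[\Phi v(t_1)]_j$, in either situation (7) yields

$$\big\|[\Phi v(t_1)]_i-y(t_1)\big\|\le\frac{4\kappa}{T}\|y(t_1)\|. \tag{8}$$

At step $s$, the first two terms of (4) apply to $v(s)$ a matrix lying entrywise between $(1-\lambda(s))M(s)$ and $M(s)$. Define $w(t_1)=v(t_1)$ and

$$w_i(s+1)=[M(s)w(s)]_i+\alpha_i(s)e_{\nu(v_i(s))+1}.$$

All terms are nonnegative, so Lemma 6 gives

$$(1-\varepsilon)w_i(t)\le v_i(t)\le w_i(t),\qquad w_i(t)\ge[\Phi v(t_1)]_i. \tag{9}$$

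Hence $v_i(t)\ge0$ and $\|v_i(t)\|\ge\frac34(1-\varepsilon)(1-4\kappa/T)\ge\frac12$. The estimates at step $t$ are regular.

*Step 2: The second inequality in (7).* In Case (b), it follows from $0\le v_i(t)\le ny(t)$.

In Case (a), the agents have added the same vectors at all earlier steps. Thus $w_i(t)=[\Phi v(t_1)]_i+J$ for a common vector $J\ge0$, and by (9) the supports remain equal. Relations (8) and (9) also give

$$\|v_i(t)\|\le(1+4/T)\|y(t_1)+J\|,\qquad y(t)\ge(1-\varepsilon)\big(y(t_1)+J\big).$$

Therefore $\|v_i(t)\|\le2\|y(t)\|$.

*Step 3: The first inequality in (7).* We may assume $\|y(t)\|<1$. Let $t_0$ be the smallest index such that $\|y(s)\|<1$ for all $t_0\le s\le t$. Since $\|y(0)\|=1$, we have $t_0\ge1$ and $\|y(t_0-1)\|\ge1$. The matrix comparison in Step 1 gives $y(t_0)\ge(1-\varepsilon)y(t_0-1)$, so $\|y(t_0)\|\ge1-\varepsilon$.

Fix $s$ with $t_0\le s<t$, and abbreviate $p=p(s+1)$. By (4),

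$$y(s+1)=\Big[y(s)-\sum_ip_iq_i(s)\frac{v_i(s)}{\|v_i(s)\|}\Big]+\sum_ip_i\alpha_i(s)e_{\nu(v_i(s))+1}.$$

Both summands are nonnegative vectors, so their inner product is nonnegative. The second has squared norm at least $\kappa^{-1}\sum_ip_i\alpha_i(s)^2$. In Case (a) this is an equality. In Case (b) it holds because the squared norm is at least $\sum_i\alpha_i(s)^2/n^2$. Using $\|y(s)\|<1$, we obtain

$$\|y(s+1)\|^2\ge\|y(s)\|^2-2p'q(s)+\frac1\kappa\sum_ip_i\alpha_i(s)^2. \tag{10}$$

By (7), $\|v_i(s)\|\le2\kappa$, so Lemma 4 applies to every agent. With $\bar\Psi(s)=\sum_ip_i(s)\Psi_i(a_i(s))$, it gives

$$\bar\Psi(s+1)+p'q(s)\le\bar\Psi(s)+p'Y(s)+\frac1{2\kappa}\sum_ip_i\alpha_i(s)^2. \tag{11}$$

When we subtract twice (11) from (10), all terms containing the stepsizes cancel:

$$\|y(s+1)\|^2-2\bar\Psi(s+1)\ge\|y(s)\|^2-2\bar\Psi(s)-2p(s+1)'Y(s).$$

By Lemma 6, $\bar\Psi(t_0)\le\sum_r\theta_r(\bar\alpha/\gamma+3\kappa\theta_r)=O(T^{-1/4})$. Summing over $s$, and using $\bar\Psi(t)\ge0$ and Lemma 5(ii), we conclude that

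$$\|y(t)\|^2\ge(1-\varepsilon)^2-O(T^{-1/4})-\frac14\ge\frac9{16}.$$

This completes the induction. ∎

## VI. Convergence Analysis

We can now prove the main result.

**Theorem 1:** *Let Assumptions 1 and 2 hold. There is a threshold $T_0$, depending only on $P$ and $\gamma$, such that the following hold for all $T\ge T_0$ and $1\le K\le e^{\sqrt T}$.*

(a) *There is an instance on which every method with common stepsizes satisfying Assumption 3 has, with probability at least $3/4$,*

$$f(\hat x)-f^*\ge\frac{LR}{3000}\sqrt{\frac{\gamma\tau}{T}}\qquad\text{for all }\hat x\in x(0)+\operatorname{span}\{d_i(t)\}.$$

(b) *If Assumption 4 also holds, there is an instance on which the same conclusion, with the bound divided by $n$, holds for all stepsizes satisfying Assumption 3, common or not.*

*The instances have dimension at most $KT+n+1$. They depend on the network only through $P$ and $\gamma$.*

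*Proof:* Take the instance of Section IV. For large $T$, the event of Lemma 5 has probability at least $3/4$. On this event, Proposition 1 shows that every subgradient $d_i(t)$ has zero $b$-component. Every admissible output therefore has $b=1/2$. Lemma 3 gives the bound when $L=R=2$, and rescaling gives it in general. ∎

We next show that the method of [8] attains this rate. The proof uses the $\pi$-weighted quadratic Lyapunov function of [14]. It controls the disagreement of the time averages through the Poisson equation, as is customary for Markov chains (see Chatterjee [2]).

**Theorem 2:** *Let Assumptions 1 and 2 hold. Take $K=1$ and the constant stepsize $\alpha=R/\big(L\sqrt{(8\tau+1/\gamma)T}\big)$, and let $\tilde x_i=\frac1T\sum_{k<T}x_i(k)$. For all $T$ above a threshold depending only on $P$ and $\gamma$, every instance satisfies*

$$\sum_i\pi_iE[f(\tilde x_i)]-f^*\le LR\sqrt{\frac{8\tau+1/\gamma}{T}}.$$

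*By convexity, the same bound holds for $E[f(\hat x)]-f^*$ with $\hat x=\sum_i\pi_i\tilde x_i$.*

*Proof:* Translate so that $0$ is a minimizer and $\|x(0)\|\le R$. Writing $x_i(k+1)$ as a convex combination, as in Lemma 4, gives

$$\|x_i(k+1)\|^2\le\sum_jA_{ij}(k)\|x_j(k)\|^2-2\alpha\big[f_i(x_i(k))-f_i(0)\big]+\frac{\alpha^2L^2}{\gamma}.$$

Take expectations, multiply by $\pi_i$, and sum over $i$ and $k$. Since $\pi'P=\pi'$, the squared norms telescope. Convexity of $f_i$ then yields

$$\sum_i\pi_iE[f_i(\tilde x_i)]-f^*\le\frac{R^2}{2\alpha T}+\frac{\alpha L^2}{2\gamma}. \tag{12}$$

Let $H=\sum_i\pi_iE\|\tilde x_i-\hat x\|$. Comparing both sums below with $E[f(\hat x)]$ gives

$$\sum_i\pi_iE[f(\tilde x_i)]\le\sum_i\pi_iE[f_i(\tilde x_i)]+2LH. \tag{13}$$

To bound $H$, put $\xi(k)=(A(k)-P)x(k)$, so that

$$(I-P)x(k)=x(k)-x(k+1)+\xi(k)-\alpha d(k).$$

Average over $k$ and apply $G$. With $\tilde d=\frac1T\sum_{k<T}d(k)$, and because the initial estimates coincide,

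$$\tilde x_i-\hat x=-\alpha[G\tilde d]_i+\frac1T\Big[G\Big(\sum_{k<T}\xi(k)-x(T)\Big)\Big]_i. \tag{14}$$

Grothendieck's inequality says that replacing the scalars $\varphi_i,\chi_j$ in (1) by vectors in the Euclidean unit ball, and their products by inner products, increases the maximum by a factor less than $1.8$ (Krivine [7]). Hence $\sum_i\pi_i\|[G\tilde d]_i\|\le1.8\,\tau L$.

For the remaining term, unrolling (2) gives

$$\operatorname{diam}x(k)\le2\alpha L\sum_{s<k}\delta\big(A(k-1)\cdots A(s+1)\big).$$

By Lemma 1 and Minkowski's inequality, $E[(\operatorname{diam}x(k))^2]=O(\alpha^2L^2)$ uniformly in $k$. The $\xi(k)$ are martingale differences with $\|\xi_j(k)\|\le\operatorname{diam}x(k)$, and $G\mathbf 1=0$. The last term of (14) therefore has expected norm $O(\alpha L/\sqrt T)$.

Thus $H\le2\tau\alpha L$ for large $T$. By (12) and (13), the error is at most

$$\frac{R^2}{2\alpha T}+\frac{\alpha L^2}{2}\Big(8\tau+\frac1\gamma\Big),$$

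and substituting $\alpha$ completes the proof. ∎

Let $e^*(T,K)$ be the supremum over instances of the infimum of $E[f(\hat x)]-f^*$ over methods with common stepsizes satisfying Assumption 3.

**Corollary 1:** *Let Assumptions 1 and 2 hold, and let $\max_i\pi_i\le1/2$. For all $T$ above a threshold depending only on $P$ and $\gamma$, and all $1\le K\le e^{\sqrt T}$,*

$$\frac{\sqrt\gamma}{4000}\,LR\sqrt{\frac\tau T}\ \le\ e^*(T,K)\ \le\ \frac4{\sqrt\gamma}\,LR\sqrt{\frac\tau T}.$$

*Proof:* The lower bound follows from Theorem 1(a). For the upper bound, choose a set of agents of $\pi$-weight between $1/4$ and $3/4$. Let $\chi$ equal $1$ on this set and $-1$ elsewhere. Then

$$\tfrac34\le\|\chi-(\pi'\chi)\mathbf 1\|_\pi=\|(I-P)G\chi\|_\pi\le2\tau.$$

Hence $8\tau+1/\gamma\le11\tau/\gamma$. Apply Theorem 2, using stepsize zero at all but the last step of each round. ∎

As an example, fix an irreducible stochastic matrix $W$ with diagonal entries at least $1/2$. Let each directed link work with probability $\eta$, and add the weight of a failed link to the receiver's self-weight. Then $I-P=\eta(I-W)$, so $\tau$ equals its value for $W$ divided by $\eta$, whatever the correlations between links.

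With self-weights $1/2$ and equal link weights, this gives $\tau$ of order $n^2/\eta$ on an undirected ring and $n/\eta$ on a directed ring. For symmetric $P$, we have $\tau\le1/(1-\lambda_2(P))$. In general, $\tau$ is at most the relaxation time defined in [2].

Theorem 1 also separates the methods (2) from methods with dual variables. Kovalev *et al.* [6, Theorem 4] consider gossip matrices $Z$ with zero row and column sums such that $\|(I-Z)x\|^2\le(1-1/c)\|x\|^2$ whenever $\mathbf 1'x=0$. Their algorithm reaches accuracy $\epsilon$ with order $cLR/\epsilon$ multiplications by such matrices and order $L^2R^2/\epsilon^2$ subgradients per agent.

Under Assumption 4, let $I-Z$ be a product of $O(\log T)$ consecutive matrices $A(k)$. By Lemma 1, all these products satisfy the condition with $c=2$, with probability at least $1-1/T$. With $K=T$ local steps per round, their algorithm then has error $O(LR\log T/T)$. On the same network, Theorem 1(b) keeps every method of the form (2) that satisfies Assumption 3 at order $LR/\sqrt T$.

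## VII. Conclusions

We determined the best worst-case rate of the distributed subgradient method over all common stepsize rules satisfying Assumption 3 and all outputs in the span of the subgradients. For large $T$, and when no agent carries more than half of the weight, this rate is $LR\sqrt{\tau/T}$ up to factors depending only on $\gamma$. A constant stepsize attains it, and the mean weight matrix determines it. For doubly stochastic weights, agent-specific stepsizes satisfying the same assumption cannot improve the exponent of $T$.

Several questions remain open. We have not optimized the threshold on $T$, which inherits an exponential dependence on $n$ from Lemma 1. The hard instance has dimension growing with $KT$, so better rules may exist in fixed dimension. We do not know whether the upper limits on the stepsizes and on $K$ can be removed. Finally, the bounds for agent-specific stepsizes leave a gap of a factor $n$, and the exact answer there may depend on the correlations between links.
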